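# A Graded Ballseptron and the Exact Price of Margin Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ballseptron of Shalev-Shwartz and Singer updates on every example whose margin is at most $r$. It retains the Perceptron's mistake bound for inseparable data provided that $r<(\sqrt2-1)\gamma$, where $\gamma$ is the competitor's target margin. We describe a variant with margin-dependent steps that retains the bound for all $r\le\gamma$. We then determine exactly which charges for margin errors can be added to this bound, uniformly in the norm of the data: whatever some deterministic linear learner can afford, the variant can afford too. In particular, no margin beyond $\gamma$ can be charged. For $r=(1-\delta)\gamma$, one setting of the algorithm attains both the optimal mistake bound and a bound on margin errors within a factor $O(\log(1/\delta))$ of optimal. We also find the exact threshold of the original Ballseptron and give a multiclass version.

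## 1 Introduction

The Perceptron [15] changes its hyperplane only when it errs, although its analysis [12] is phrased in terms of margins. Many of its successors also react to correctly classified examples that lie near the hyperplane. Such updates favor classifiers that tolerate perturbed inputs, but on noisy data each of them may mislead the learner. We ask how much margin an online learner can insist on without giving up any of the Perceptron's guarantee.

On round $t$ a *linear learner* chooses $\mathbf w_t\in\mathbb R^n$ as a deterministic function of the past. It then receives an example $(\mathbf x_t,y_t)$ with $\|\mathbf x_t\|\le R$ and $y_t\in\{-1,+1\}$. Write $\mathbf z_t=y_t\mathbf x_t$ and $\mathbf v_t=\mathbf w_t/\|\mathbf w_t\|$, with $\mathbf v_t=\mathbf 0$ if $\mathbf w_t=\mathbf 0$. The margin of the round is $m_t=\mathbf v_t\cdot\mathbf z_t$. The round is a *mistake* if $m_t\le0$, and a *margin error* at radius $r$ if $0<m_t\le r$. We denote the numbers of these two kinds of rounds among the first $T$ by $M$ and $\tilde M_r$.

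The learner is compared with a unit vector $\mathbf u$ at a target margin $\gamma>0$. Let $\ell_t=\max\{0,\gamma-\mathbf u\cdot\mathbf z_t\}$ and $D_p=(\sum_t\ell_t^p)^{1/p}$. Freund and Schapire [5] proved that, for all $\mathbf u$ and $\gamma$ at once, the Perceptron satisfies

$$M\le K^2,\qquad\text{where } K=\frac{R+D_2}{\gamma}. \tag{1}$$

No deterministic learner has a better dimension-free bound in these quantities. Take $T\ge(R/\gamma)^2$ orthogonal instances of norm $R$ and label each so that the learner errs. The normalized sum of the $\mathbf z_t$ has $D_2=\gamma\sqrt T-R$, so $M=T=K^2$.

What can be improved is the left-hand side of Eq. (1). Put $\rho=r/\gamma$. Shalev-Shwartz and Singer [16, Thm. 1 and Cor. 1] showed that their Ballseptron, which updates on all mistakes and margin errors, satisfies

$$M+\left(\tfrac12-\rho-\tfrac12\rho^2\right)\tilde M_r\le K^2\qquad\text{whenever }\rho<\sqrt2-1. \tag{2}$$

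Margin errors are thus paid for out of the Perceptron's own budget. We determine the best possible statements of this kind.

- A Ballseptron with graded steps satisfies Eq. (1) for all $\rho\le1$, and pays a positive charge for every round with margin below $r$.
- With step $\alpha$ at margin $m$ it pays $\alpha(2-\alpha-2m/\gamma)$, for all $\gamma$ simultaneously. Conversely, every family of charges that linear learners can afford for all $R$ is dominated by one of this form (Thm. 1). The converse extends to general convex losses.
- For $\rho\le1-\delta$, the algorithm can keep Eq. (1) exactly while making only $O\big(R^2\ln(1/\delta)/(\delta\gamma^2)+D_2^2/(\delta\gamma)^2\big)$ margin errors (Thm. 2). This is optimal up to the logarithm.
- The original Ballseptron satisfies Eq. (1) for $\rho\le1/2$. For $1/2<\rho<1$ its worst-case ratio $M/K^2$ is exactly $1/(4\rho(1-\rho))$.

The closest later work is that of Orabona, Crammer and Cesa-Bianchi [13]. They proved a bound for a Passive-Aggressive update [4] that is never worse than the Perceptron's, and we borrow from this line the use of reduced steps on correct rounds. Those updates are triggered by the unnormalized score, and the bound does not count margin errors at a fixed radius. The Perceptron's own bound was extended to other losses in [11, 2].

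A second line of work counts margin errors. On separable data, ROMMA [10], ALMA [6] and the adversarially trained Perceptron [3] come with bounds of order $R^2/(\delta\gamma)^2$. See [9] for inseparable data and [7] for translation-invariant bounds. Panagiotakopoulos and Tsampouka [14] obtained the order $\delta^{-1}(R/\gamma)^2\ln(R/(\delta\gamma))$ for the fixed-margin Perceptron. When $D_2$ is known in advance, running that algorithm on the separable embedding of [5] gives a rate similar to ours. Thm. 2 needs no such knowledge and holds together with Eq. (1). We know of no earlier converse to a bound such as Eq. (2).

Sec. 2 describes the algorithm and Sec. 3 analyzes it. Sec. 4 contains the lower bounds, Sec. 5 treats multiclass problems, and Sec. 6 lists what remains open.

## 2 The Graded Ballseptron algorithm

On a margin error the Ballseptron adds $\mathbf z_t-r\mathbf v_t$ to $\mathbf w_t$, with the same unit weight that it gives to a mistake. We let the weight depend on the margin. A *profile* is a function $\alpha:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$. Given a profile and a number $\lambda\in[0,1]$, we set $\alpha_t=\alpha(m_t)$ and $\mu_t=\max\{0,m_t\}$, and update

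$$\mathbf w_{t+1}=\mathbf w_t+\alpha_t(\mathbf z_t-\lambda\mu_t\mathbf v_t),\qquad \mathbf w_1=\mathbf 0. \tag{3}$$

On a mistake this is the Perceptron's update. On a correct round the instance is first moved a fraction $\lambda$ of the way to the current hyperplane, and then added with weight $\alpha_t$. The value of $\lambda$ matters only in Thm. 2.

```
PARAMETERS: profile α, shrinkage λ
INITIALIZE: w = 0
For t = 1, 2, ...
    Receive x and predict sign(w·x)
    Receive y
    Set v = w/‖w‖ (v = 0 if w = 0) and m = y (v·x)
    Update w ← w + α(m) (y x − λ max{0,m} v)
Endfor
```

**Fig. 1.** The Graded Ballseptron.

Two profiles will recur, both vanishing above a radius $r$. On $(0,r]$ the *linear profile* is $\alpha(m)=1-m/r$, and the *flat profile* with parameter $\delta\in(0,1/2]$ is $\alpha(m)=2\delta$. The algorithm is not told $R$, $\gamma$, $D_2$ or $T$. A round takes $O(n)$ time. Since $\mathbf w_t$ is a linear combination of past instances and only inner products are needed, kernels can be used as usual.

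## 3 Analysis

A step of size $\alpha$ at margin $m<\gamma$ makes progress proportional to $\alpha(\gamma-m)$, at a cost proportional to $\alpha^2$. A small enough step is therefore profitable. Our main theorem says that this balance describes the limits of all linear learners.

Let $\Gamma\subseteq(0,\infty)$ be a nonempty set of target margins. A *charging scheme* assigns to each $\gamma\in\Gamma$ a nonincreasing function $\psi_\gamma:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$. The scheme is *attainable* if, for every $n$ and $R$, some linear learner guarantees

$$\sum_{t=1}^T\psi_\gamma(m_t)\le\left(\frac{R+D_2}{\gamma}\right)^2 \tag{4}$$

for all sequences, all unit vectors $\mathbf u$ and all $\gamma\in\Gamma$ with $\gamma\le R$. Eq. (2) states that one particular scheme is attainable.

**Theorem 1.** *(a) For every profile, every $\lambda\in[0,1]$, every sequence with $\|\mathbf x_t\|\le R$, every unit vector $\mathbf u$ and every $\gamma>0$, the Graded Ballseptron satisfies*

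$$M+\sum_{t:\,m_t>0}\alpha(m_t)\left(2-\alpha(m_t)-\frac{2m_t}{\gamma}\right)\le\left(\frac{R+D_2}{\gamma}\right)^2 .$$

*(b) A charging scheme is attainable if and only if there is a profile $\alpha$ such that*

$$\psi_\gamma(m)\le\alpha(m)\left(2-\alpha(m)-\frac{2m}{\gamma}\right)\qquad\text{for all } m>0,\ \gamma\in\Gamma .$$

Part (a) gives the "if" direction of (b). The other direction is proved in Sec. 4. As in [12, 16], we bound $\mathbf u\cdot\mathbf w_t$ from both sides. Let $s_t=\|\mathbf w_t\|$ and $Q=\sum_{t\le T}\alpha_t^2$.

**Lemma 1.** *Let $\mathbf w_t$ follow Eq. (3) with arbitrary steps $\alpha_t\ge0$, and let $\|\mathbf u\|=1$. For $t\le T$,*

$$s_{t+1}^2\le\big(s_t+(1-\lambda)\alpha_t\mu_t\big)^2+\alpha_t^2R^2, \tag{5}$$

*and for $t\le T+1$,*

$$\sum_{i<t}\alpha_i(\mathbf u\cdot\mathbf z_i-\lambda\mu_i)\le\mathbf u\cdot\mathbf w_t\le s_t\le(1-\lambda)\sum_{i<t}\alpha_i\mu_i+R\sqrt Q. \tag{6}$$

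*Consequently,*

$$\sum_{t=1}^T\alpha_t(\mathbf u\cdot\mathbf z_t-\mu_t)\le R\sqrt Q. \tag{7}$$

*Proof.* If $m_t\le0$, then $\mu_t=0$ and $\mathbf w_t\cdot\mathbf z_t\le0$, which gives Eq. (5). If $m_t>0$, then

$$\mathbf w_{t+1}=\big(s_t+(1-\lambda)\alpha_t\mu_t\big)\mathbf v_t+\alpha_t(\mathbf z_t-m_t\mathbf v_t).$$

The two terms are orthogonal and $\|\mathbf z_t-m_t\mathbf v_t\|\le R$, so Eq. (5) holds again.

Put $H_t=(1-\lambda)\sum_{i<t}\alpha_i\mu_i$ and $Q_t=\sum_{i<t}\alpha_i^2$. If $s_t\le H_t+R\sqrt{Q_t}$, then Eq. (5) and the triangle inequality in the plane give

$$s_{t+1}\le\big\|\big(H_{t+1}+R\sqrt{Q_t},\ \alpha_tR\big)\big\|\le H_{t+1}+R\sqrt{Q_{t+1}}.$$

Induction proves the last inequality of Eq. (6). The first follows by summing Eq. (3) and using $\mathbf u\cdot\mathbf v_i\le1$, and the middle one is Cauchy–Schwarz. Taking $t=T+1$ gives Eq. (7). □

*Proof of Thm. 1(a).* Let $P=\sum_t\alpha_t(1-\mu_t/\gamma)$. Since $\mathbf u\cdot\mathbf z_t\ge\gamma-\ell_t$, Eq. (7) and Cauchy–Schwarz yield

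$$P\le\frac{R\sqrt Q+\sum_t\alpha_t\ell_t}{\gamma}\le K\sqrt Q. \tag{8}$$

Hence $2P-Q\le2K\sqrt Q-Q\le K^2$. Round $t$ contributes $\alpha_t(2-\alpha_t-2\mu_t/\gamma)$ to $2P-Q$, and this equals $1$ on a mistake. □

Substituting our two profiles gives the promised improvement of Eq. (2).

**Corollary 1.** *With the linear profile, for every $\gamma\ge r$,*

$$M+\sum_{t:\,0<m_t<r}(1-m_t/r)^2\le K^2.$$

*With the flat profile, for every $\gamma\ge r/(1-\delta)$,*

$$M+4\delta(1-\delta-\rho)\,\tilde M_r\le K^2.$$

For instance, $\delta=1/4$ gives the coefficient $3/4-\rho$. This exceeds the coefficient in Eq. (2) by at least $1/4$, and it stays nonnegative up to $\rho=3/4$.

Part (b) shows that the corollary is sharp in two senses. First, if $\gamma_0\in\Gamma$ and $m\ge\gamma_0$, then $\psi_{\gamma_0}(m)\ge0$ forces $\alpha(m)=0$. Keeping Eq. (1) at $\gamma_0$ thus rules out any charge at margin $m$, even against competitors with a much larger target margin.

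Second, suppose that an attainable scheme has $\psi_\gamma(r)\ge4\delta(1-\delta-\rho)$ for all $\gamma\ge r/(1-\delta)$. The smallest such $\gamma$ forces $\alpha(r)\le2\delta$, while $\gamma\to\infty$ forces $\alpha(r)\ge2\delta$. So equality holds throughout, and the coefficient cannot be raised at one $\gamma$ without being lowered at another.

The enlarged range of radii also preserves the bounds that Beygelzimer, Orabona and Zhang [2] proved for the Perceptron.

**Corollary 2.** *In both cases of Cor. 1, for every $p\in[1,2]$,*

$$\gamma M\le R\sqrt M+M^{1-1/p}D_p.$$

*Proof.* The first round is a mistake, so $Q\ge M\ge1$. All charges are nonnegative, so $P\ge(M+Q)/2\ge\sqrt{MQ}$. The exponent conjugate to $p$ is at least $2$ and $\alpha_t\le1$, so Hölder's inequality gives $\sum_t\alpha_t\ell_t\le Q^{1-1/p}D_p$. The first inequality of Eq. (8) now yields

$$\gamma\sqrt M\le R+Q^{1/2-1/p}D_p\le R+M^{1/2-1/p}D_p. \qquad\square$$

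For $p=1$ this implies $M\le(R+\sqrt{\gamma D_1})^2/\gamma^2$, so the second theorem of [16] also extends to $r\le\gamma$.

When $r=(1-\delta)\gamma$, the largest charge that Thm. 1 permits at margin $r$ is $\delta^2$. Charging alone therefore bounds the margin errors by $K^2/\delta^2$ at best. We next reduce the coefficient of $(R/\gamma)^2$ almost to $1/\delta$. Gains of this kind come from the curvature of the sphere, as in [14, 8]. Here the shrinkage lets us obtain the gain with steps small enough to keep Eq. (1).

**Theorem 2.** *Let $\delta\in(0,1/2]$, $L=\ln(1/\delta)$ and $k=32L$. Run the Graded Ballseptron with the flat profile and $\lambda=1-1/k$. For every unit vector $\mathbf u$ and every $\gamma\ge r/(1-\delta)$,*

$$M\le K^2\qquad\text{and}\qquad M+\tilde M_r\le\frac{98L}{\delta}K^2+8\left(\frac{D_2}{\delta\gamma}\right)^2 .$$

*Proof.* The first bound is in Cor. 1, and it implies $K\ge1$. Dividing the instances and $r$ by $\gamma$, we may assume that $\gamma=1$, so $K=R+D_2$. Discard the rounds without an update, keeping $D_2^2$ as an upper bound on the sum of squared losses. On every remaining round,

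$$\mu_t\le1-\delta\qquad\text{and}\qquad2\delta\le\alpha_t\le2(1-\mu_t).$$

Hence $P\ge Q/2$, and Eq. (8) gives $\sqrt Q\le2K$. Let $A_t=\sum_{i<t}\alpha_i$ and let $A$ be the sum of all steps. Since $1-\lambda\mu_i\ge1/k$, Eq. (6) gives

$$A_t/k-2KD_2\le s_t\le S,\qquad\text{where } S=A/k+2KR.$$

Call round $t$ *late* if $A_t\ge k(2R^2+2KD_2)$. The late rounds form a suffix, and on each of them $s_t\ge2R^2$. The steps of the other rounds sum to at most $k(2R^2+2KD_2)+1$.

We track the gap $G_t=s_t-\mathbf u\cdot\mathbf w_t$, which lies in $[0,2S]$. On a late round, Eq. (5) implies

$$s_{t+1}-s_t\le(1-\lambda)\alpha_t\mu_t+\frac{\alpha_t^2R^2}{2s_t}\le(1-\lambda)\alpha_t\mu_t+\frac{\alpha_t(1-\mu_t)}2 .$$

Since $\mathbf u\cdot\mathbf v_t=1-G_t/s_t$, we also have

$$\mathbf u\cdot\mathbf w_{t+1}-\mathbf u\cdot\mathbf w_t\ge\alpha_t(1-\ell_t)-\lambda\alpha_t\mu_t(1-G_t/s_t).$$

Subtracting, and using $\alpha_t\ell_t\le2\ell_t^2+\alpha_t^2/8\le2\ell_t^2+\alpha_t(1-\mu_t)/4$, we get

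$$G_{t+1}-G_t\le2\ell_t^2-\alpha_t\left(\frac{1-\mu_t}4+\lambda\mu_t\frac{G_t}{s_t}\right). \tag{9}$$

Put $g_t=G_t/(2S)\in[0,1]$ and $q_t=\delta+(1-\delta)g_t\in[\delta,1]$. As $\lambda\ge1/2$, we have $\lambda G_t/s_t\ge g_t$. The parenthesis in Eq. (9) is thus at least $(1-\mu_t(1-g_t))/4\ge q_t/4$. Therefore

$$\ln q_{t+1}-\ln q_t\le\frac{q_{t+1}-q_t}{q_t}\le\frac{1-\delta}{2S}\left(\frac{2\ell_t^2}\delta-\frac{\alpha_t}4\right).$$

Over the late rounds the left-hand sides sum to at least $-L$. Using $1-\delta\ge1/2$, we conclude that

$$\sum_{t\text{ late}}\alpha_t\le\frac{8D_2^2}\delta+16SL=\frac{8D_2^2}\delta+\frac A2+kKR.$$

Adding the other rounds and using $2R^2+KR+2KD_2\le3K^2$ gives

$$A/2\le8D_2^2/\delta+3kK^2+1\le8D_2^2/\delta+98LK^2.$$

Finally, $M+\tilde M_r\le A/(2\delta)$. □

Since $K^2\le2(R^2+D_2^2)/\gamma^2$ and $L\le1/\delta$, this is the rate announced in Sec. 1. We end the section by returning to the original algorithm.

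**Theorem 3.** *Let $0<r<\gamma\le R$. The Ballseptron of [16] satisfies*

$$M+(1-2\rho)\tilde M_r\le K^2\qquad\text{and}\qquad M\le\frac{K^2}{4\rho(1-\rho)} .$$

*Proof.* We claim that after $j$ updates the squared norm of the weight vector is at most $jR^2$. A mistake raises it by at most $R^2$. On a margin error,

$$s_{t+1}^2=(s_t-r)^2+2(s_t-r)m_t+\|\mathbf z_t\|^2 .$$

If $s_t\ge r$, this is at most $s_t^2-r^2+R^2$. If $s_t<r$, it is at most $r^2+R^2\le2R^2$, and the update is not the first because $\mathbf w_t\ne\mathbf 0$. The claim follows.

Let $N=M+\tilde M_r$. Summing the updates gives $\mathbf u\cdot\mathbf w_{T+1}\ge\gamma M+(\gamma-r)\tilde M_r-D_2\sqrt N$. With the claim, this yields $M+(1-\rho)\tilde M_r\le K\sqrt N$. The right-hand side is at most $(K^2+N)/2$, which proves the first bound. The left-hand side equals $\rho M+(1-\rho)N\ge2\sqrt{\rho(1-\rho)MN}$, which proves the second. □

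## 4 Lower bounds

The converse in Thm. 1 needs only two examples in the plane. Examples of very different norms are a familiar way to stress convex losses (see [1]). Our use of them is to extract from an arbitrary learner a single number that acts as its step size against all competitors.

Fix $r>0$. Consider triples $(\phi,a,b)$, where $\phi:\mathbb R\to[0,\infty)$ is continuous and $a\ge b\ge0$. A learner *meets* the triple for the norm bound $R$ if, on every infinite sequence with $\|\mathbf x_t\|\le R$ and for every unit vector $\mathbf u$,

$$aM+b\tilde M_r\le\sum_{t\le T}\phi(\mathbf u\cdot\mathbf z_t)+o(T).$$

A family of triples is *feasible* if there are linear learners in $\mathbb R^2$, one for each $R$, such that each triple is met for all sufficiently large $R$.

The case relevant to Eq. (4) is $\phi_\gamma(s)=\max\{0,1-s/\gamma\}^2$. Indeed, $D_2\le(R+\gamma)\sqrt T$, and hence $K^2=\sum_t\phi_\gamma(\mathbf u\cdot\mathbf z_t)+O(\sqrt T)$.

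**Lemma 2.** *For every feasible family and every $\kappa>0$ there is an $f\in[0,1]$ such that, for all triples in the family and all $\tau\in\mathbb R$,*

$$fa+(1-f)b\le f\phi(\kappa\tau)+(1-f)\phi(r-\tau). \tag{10}$$

*Proof.* For $h>0$, take the learner for $R=r+(1+\kappa)h$. Consider $\mathbf x'=(0,\kappa h)$ with label $-1$, and $\mathbf x=(r,h)$ with label $+1$. Present $\mathbf x'$ whenever it would be a mistake, and present $\mathbf x$ otherwise. In the latter case the second coordinate of $\mathbf w_t$ is negative, so $m_t<r$. Each round with $\mathbf x'$ thus contributes $a$ to $aM+b\tilde M_r$, and each other round contributes at least $b$.

Choose a sequence of horizons along which the fraction of rounds with $\mathbf x'$ converges, and call the limit $f_h$. Then choose a sequence $h\to\infty$ along which $f_h$ converges to some $f$. These choices depend on neither the triple nor $\tau$.

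Now fix a triple and $\tau$, and take $h\ge|\tau|$ large enough that the triple is met. The unit vector $\mathbf u=(\sqrt{1-\tau^2/h^2},-\tau/h)$ has signed margin $\kappa\tau$ on $\mathbf x'$ and $r\sqrt{1-\tau^2/h^2}-\tau$ on $\mathbf x$. Dividing the guarantee by $T$ and passing to the limit gives

$$f_ha+(1-f_h)b\le f_h\phi(\kappa\tau)+(1-f_h)\,\phi\big(r\sqrt{1-\tau^2/h^2}-\tau\big).$$

Letting $h\to\infty$ proves Eq. (10). □

Call $\phi:\mathbb R\to[0,\infty)$ a *surrogate* if it is convex and differentiable at $0$, with $\phi(0)=1$ and $c_\phi=-\phi'(0)>0$. Define

$$B_\phi(\alpha)=\inf_{s\in\mathbb R}\{\phi(s)+\alpha c_\phi(s-r)\}.$$

**Theorem 4.** *A nonempty family of triples $(\phi,1,b_\phi)$, with each $\phi$ a surrogate, is feasible if and only if there is a single $\alpha\in[0,1]$ such that $b_\phi\le B_\phi(\alpha)$ for all its members.*

*Proof.* Given $\alpha$, run the Graded Ballseptron with step $\alpha$ on $(0,r]$ and step $0$ above $r$. On a mistake, convexity gives $1\le\phi(\mathbf u\cdot\mathbf z_t)+c_\phi\,\mathbf u\cdot\mathbf z_t$. On a margin error,

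$$B_\phi(\alpha)\le\phi(\mathbf u\cdot\mathbf z_t)+\alpha c_\phi(\mathbf u\cdot\mathbf z_t-\mu_t).$$

Summing and applying Eq. (7) gives $M+B_\phi(\alpha)\tilde M_r\le\sum_t\phi(\mathbf u\cdot\mathbf z_t)+c_\phi R\sqrt T$.

Conversely, let the family be feasible. For each $\kappa$ take $f$ from Lemma 2 and put $\theta_\kappa=\kappa f/(\kappa f+1-f)\in[0,1]$. Rearranging Eq. (10) and dividing by $\kappa f+1-f>0$ gives

$$\theta_\kappa\frac{1-\phi(\kappa\tau)}\kappa+(1-\theta_\kappa)b_\phi\le(1-\theta_\kappa)\phi(r-\tau).$$

Let $\kappa\to0$ along a sequence on which $\theta_\kappa$ converges to some $\theta$. For all $\phi$ and $\tau$ we obtain

$$\theta c_\phi\tau+(1-\theta)b_\phi\le(1-\theta)\phi(r-\tau).$$

Taking $\tau>0$ shows that $\theta<1$. With $\alpha=\theta/(1-\theta)$ and $s=r-\tau$, the inequality says that $b_\phi\le B_\phi(\alpha)$. If $\alpha>1$, then $s=0$ gives $b_\phi\le1-c_\phi r=B_\phi(1)$, so $\alpha$ may be replaced by $1$. □

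*Proof of the "only if" direction of Thm. 1(b).* Fix $r>0$. Since $\psi_\gamma$ is nonnegative and nonincreasing, $M+\psi_\gamma(r)\tilde M_r\le\sum_t\psi_\gamma(m_t)$. For an attainable scheme, the triples $(\phi_\gamma,1,\psi_\gamma(r))$ with $\gamma\in\Gamma$ therefore form a feasible family. Let $\alpha(r)$ be the number given by Thm. 4. We have $c_{\phi_\gamma}=2/\gamma$, and the choice $s=\gamma(1-\alpha(r))$ yields

$$\psi_\gamma(r)\le\alpha(r)^2+2\alpha(r)\big(1-\alpha(r)-r/\gamma\big)=\alpha(r)\big(2-\alpha(r)-2r/\gamma\big).$$

Doing this for every $r>0$ defines the required profile. □

The same lemma shows that grading is needed to pass $\rho=1/2$.

**Corollary 3.** *Let $\rho_0=r/\gamma_0\in(1/2,1)$ and $a>0$. If the Ballseptron of [16] satisfies $aM\le K^2$ at target margin $\gamma_0$ for all $R\ge\gamma_0$, all sequences and all $\mathbf u$, then $a\le4\rho_0(1-\rho_0)<1$.*

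*Proof.* By Thm. 3, the triple $(\phi_{\gamma_0},a,0)$ and the triples $(\phi_\gamma,1,1-2r/\gamma)$ for $\gamma\ge2r$ form a feasible family. Apply Lemma 2 with $\kappa=(2\rho_0-1)/(1-\rho_0)$. Setting $\tau=\sigma\gamma$ and letting $\gamma\to\infty$ gives

$$1\le f(1-\kappa\sigma)^2+(1-f)(1+\sigma)^2\qquad\text{for all }\sigma\in\mathbb R.$$

Equality holds at $\sigma=0$, so the derivative vanishes there. Hence $1-f=\kappa f$ and $f>0$. For the triple of $\gamma_0$, take $\tau=(1-\rho_0)\gamma_0$. Both values of $\phi_{\gamma_0}$ in Eq. (10) then equal $4(1-\rho_0)^2$, so $a\le4(1+\kappa)(1-\rho_0)^2=4\rho_0(1-\rho_0)$. □

The barrier at $r=\gamma$ does not come from linearity. Let a *general learner* commit deterministically to an arbitrary classifier before seeing $\mathbf x_t$. It makes a margin error if it predicts $y_t$ at $\mathbf x_t$ but predicts $-y_t$ at some point within distance $r$ of $\mathbf x_t$.

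**Corollary 4.** *Let $\delta\in[0,1)$, $\gamma_0=r/(1-\delta)$, $\gamma\ge\gamma_0$ and $b\in[0,1]$. Suppose that for every $R$ some general learner guarantees both $M\le K^2$ at $\gamma_0$ and $M+b\tilde M_r\le K^2$ at $\gamma$. Then $b\le6\delta$.*

*Proof.* When $\kappa=1$, the two points in Lemma 2 are at distance $r$ and have opposite labels. A classifier that is correct on $\mathbf x'$ therefore makes a mistake or a margin error on $\mathbf x$. So for $\kappa=1$ the lemma holds for general learners, with the same proof.

Choose $\tau$ with $1-\tau/\gamma=(1-f)(2-\rho)$. Eq. (10) becomes

$$f+(1-f)b\le f(1-f)(2-\rho)^2.$$

Thus $f<1$ and $b\le4f-f/(1-f)\le3f$. The same computation at $\gamma_0$ gives $f\le f(1-f)(1+\delta)^2$, whence $f\le1-(1+\delta)^{-2}\le2\delta$. □

For comparison, the flat profile attains $4\delta(1-\delta-\rho)$. Last, we calibrate Thm. 2 by adapting the usual construction with orthogonal instances.

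**Proposition 1.** *Let $\delta\in(0,1/2]$, $r=(1-\delta)\gamma$, $R\ge2\gamma$, $D\ge0$ and $n>R^2/(\delta\gamma^2)$. For every linear learner there are a sequence and a unit vector $\mathbf u$ with $D_2\le D$ such that*

$$M+\tilde M_r\ge\max\left\{\left\lfloor\frac{3R^2}{16\delta\gamma^2}\right\rfloor,\ \left\lfloor\frac{D^2}{\delta^2\gamma^2}\right\rfloor\right\}.$$

*Proof.* Assume that $\gamma=1$. For the second term, repeat the example $(r\mathbf u,+1)$. Each round has $m_t\le r$ and $\ell_t=\delta$.

For the first term, let $h^2=R^2-r^2\ge3R^2/4\ge3$ and $T=\lfloor3R^2/(16\delta)\rfloor\le h^2/(4\delta)$. Start from $\mathbf u_0=\mathbf 0$. On round $t$ choose a unit vector $\mathbf e_t$ orthogonal to $\mathbf w_t,\mathbf e_1,\dots,\mathbf e_{t-1}$, and set $y_t=+1$ and

$$\mathbf x_t=r\frac{\mathbf u_{t-1}}{\|\mathbf u_{t-1}\|}+h\mathbf e_t,\qquad\mathbf u_t=\mathbf u_{t-1}+\frac{1-r\|\mathbf u_{t-1}\|}h\,\mathbf e_t,$$

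omitting the first term of $\mathbf x_1$. Then $\|\mathbf x_t\|\le R$ and $m_t\le r$.

We show by induction that $\|\mathbf u_t\|\le1$. Put $d_t=1+\delta-\|\mathbf u_t\|^2$. If $\|\mathbf u_{t-1}\|\le1$, then $0\le1-r\|\mathbf u_{t-1}\|\le d_{t-1}$, so $d_t\ge d_{t-1}(1-d_{t-1}/h^2)$. Since $d_{t-1}/h^2\le1/2$, we get $d_t>0$ and $1/d_t\le1/d_{t-1}+2/h^2$. Hence $1/d_t\le1+2t/h^2\le1/\delta$, which means that $\|\mathbf u_t\|\le1$.

Complete $\mathbf u_T$ to a unit vector $\mathbf u$ by adding a component orthogonal to all the $\mathbf e_t$. Then $\mathbf u\cdot\mathbf x_t=1$ for every $t$, so $D_2=0$. □

## 5 An Extension to Multiclass Problems

As in [16], we keep one vector $\mathbf w^j$ per class and predict the class with the highest score. Let $W_t$ be the matrix with rows $\mathbf w_t^j$, equipped with the Frobenius norm. Define

$$m_t=\min_{j\ne y_t}\frac{(\mathbf w_t^{y_t}-\mathbf w_t^j)\cdot\mathbf x_t}{\|\mathbf w_t^{y_t}-\mathbf w_t^j\|},$$

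reading $0/0$ as $0$, and let $j_t$ attain the minimum. When $m_t>0$, the prediction is correct and $m_t$ is the distance from $\mathbf x_t$ to the decision boundary. Let $Z_t$ have $\mathbf x_t$ in row $y_t$, $-\mathbf x_t$ in row $j_t$, and zeros elsewhere. We apply Eq. (3) to $W_t$ and $Z_t$ with step $\alpha(m_t)$, using $\bar\mu_t=\max\{0,\langle W_t,Z_t\rangle/\|W_t\|\}$ in place of $\mu_t$.

A competitor is a matrix $U$ of norm $1$, with losses $\ell_t=\max\{0,\gamma-\min_{j\ne y_t}(\mathbf u^{y_t}-\mathbf u^j)\cdot\mathbf x_t\}$. We have $\|Z_t\|\le\sqrt2R$ and $\langle U,Z_t\rangle\ge\gamma-\ell_t$. Moreover $\bar\mu_t\le\sqrt2\max\{0,m_t\}$, because $\|\mathbf w_t^{y_t}-\mathbf w_t^{j_t}\|\le\sqrt2\|W_t\|$. Lemma 1 allows arbitrary steps, so the proof of Thm. 1(a) gives

$$M+\sum_{t:\,m_t>0}\alpha(m_t)\left(2-\alpha(m_t)-\frac{2\sqrt2\,m_t}\gamma\right)\le\left(\frac{\sqrt2R+D_2}\gamma\right)^2 .$$

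With the linear profile, the bound of the multiclass Perceptron [2] is thus retained without loss for all $r\le\gamma/\sqrt2$. For two classes and $\mathbf u^1=-\mathbf u^2$, this is the binary range at target margin $\gamma/\sqrt2$.

## 6 Discussion and future work

The condition $r<(\sqrt2-1)\gamma$ of [16] can be relaxed to $r\le\gamma/2$ for the Ballseptron and to $r\le\gamma$ for its graded variant, and both limits are exact. More generally, a deterministic linear learner that keeps the Perceptron's bound has only one choice to make at each margin, namely its effective step size there.

Three questions remain open. Our characterization concerns charges that do not depend on $R$, as in Eq. (2), and we have not determined the frontier for a fixed ratio $R/\gamma$. We do not know whether the logarithm in Thm. 2 can be removed while Eq. (1) is kept exactly. Finally, Cor. 4 leaves room for nonlinear classifiers to afford larger charges than linear ones when $r<\gamma$.
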